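# The Complexity of Lexicographic Value Iteration with Fixed and Random Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners that balance several objectives often rank them differently in different states and tolerate a small loss, or slack, in each. Lexicographic Value Iteration (LVI) was designed for such problems, and it is known to converge under an assumption about its own run. We ask how hard it is to tell whether LVI converges, and how much it helps to choose the slack at random. For every fixed rational slack, convergence is undecidable. For a random slack it is EXPSPACE-complete, and a doubly exponential number of iterations is both sufficient with high probability and sometimes necessary. The matching lower bounds use two objectives, two orderings and two actions, and a single instance works for all slack values at once. That instance makes LVI measure exponentially many digits of its own slack and use them to operate an exponentially large memory.

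## 1 Introduction

Priorities in sequential decision problems often depend on circumstances. A semi-autonomous car may put travel time first while its driver is alert, and driving effort first once the driver is tired. Wray, Zilberstein, and Mouaddib (2015) model this with the Lexicographic MDP (LMDP), in which each block of a state partition has its own ordering of the objectives. Their algorithm, LVI, discards the actions that fall more than a given slack below the best, and then optimizes the next objective over those that remain.

With a single ordering, the objectives can be solved one after another. With several orderings, two objectives can each prune the other's actions, and the pruning may never settle. Wray et al. prove convergence under their Assumption 1, which requires the blocks to stabilize in turn. Some assumption is needed, since value iteration can cycle in the related turn-taking games (Zinkevich, Greenwald, and Littman 2005). Later work connects slack to constrained MDPs (Pineda, Wray, and Zilberstein 2015) and studies learning under a fixed ordering (Skalse et al. 2022).

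We study what can be said with no assumption. Every discontinuity of LVI comes from comparing a difference of two action values with the slack. A user rarely cares about the exact digits of the slack and can draw it at random after the model is fixed. It is natural to hope that this makes LVI tame.

Earlier work suggests what "tame" should mean. Piecewise affine systems can simulate Turing machines (Koiran, Cosnard, and Garzon 1994; Siegelmann and Sontag 1995). Once they are perturbed at every step, several such models are limited to space polynomial in the number of reliable digits (Asarin and Bouajjani 2001; Braverman, Schneider, and Rojas 2015; Blanc and Bournez 2023). An LMDP built without knowledge of the slack has no digits of it to rely on, so one might expect polynomial space and singly exponential time. We show that the truth is one exponential higher.

For ordinary MDPs, predicting the outcome of finite-horizon value iteration is EXPTIME-complete (Balaji et al. 2019), and predicting that of policy iteration with Dantzig's rule is PSPACE-complete (Fearnley and Savani 2015). Several reachability questions for Bellman operators are decidable (Varonka and Watanabe 2025). Smoothed analyses give polynomial bounds for some deterministic games (Loff and Skomra 2024) and superpolynomial lower bounds for policy iteration (Christ and Yannakakis 2023).

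The result closest to our upper bound is due to Gaivão and Pires (2024). They consider piecewise affine contractions with injective pieces. For almost every independent placement of the discontinuities, they prove that the orbits avoiding them are asymptotically periodic. Their theorem gives no time bound. It also does not cover LVI, whose pieces need not be injective and whose discontinuities share a parameter.

Our contributions are as follows. Convergence of LVI is undecidable for every fixed rational slack, including zero (Proposition 3). There are $n$-state LMDPs on which LVI converges for every slack, but only after $2^{2^{\Omega(n)}}$ iterations (Proposition 6). For a random slack, $2^{2^{O(n\log n)}}$ iterations settle the question with high probability, when the discount and the number of objectives are fixed and the input has length polynomial in $n$ (Proposition 10). Finally, estimating the probability of convergence is EXPSPACE-complete, even if every state draws its own slack (Proposition 11).

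Section 2 defines the model and the algorithm. Section 3 proves the results, and Section 4 discusses their limits.

## 2 Problem Definition

**Definition 1** (Wray et al. 2015). An **LMDP** consists of:

- a set $S$ of $n$ states, a set $A$ of $m$ actions, and transition probabilities $T(s,a,s')$;
- reward functions $R_1,\dots,R_k$ and a discount $\gamma\in(0,1)$;
- a partition of $S$ into blocks $S_j$, each with an ordering $o_j$ of the $k$ objectives;
- a slack $\delta=(\delta_1,\dots,\delta_k)$.

We treat $\delta\in[0,1]^k$ as a parameter supplied separately. The range is a normalization, since rewards and slack can be scaled together. The *local slack* is $\eta_i(s)=(1-\gamma)\delta_i$. Where stated, we also allow a *state-dependent slack* $\delta_i(s)\in[0,1]$, with $\eta_i(s)=(1-\gamma)\delta_i(s)$.

All other data are rational and are listed in full, using $N\ge\max(2,knm)$ bits. We put
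$$d=kn,\qquad H=\frac{N}{1-\gamma},\qquad \bar R=\max\Big(1,\frac{\max|R_i|}{1-\gamma}\Big).$$
Unmarked norms are max norms, logarithms are binary, and $[\cdot]$ is the Iverson bracket.

### Lexicographic Value Iteration

A *restriction* $\sigma$ assigns a nonempty set $A_i(s)\subseteq A$ to each objective and state. For $V\in\mathbb R^d$, define $V'=G_\sigma V$ on each block $S_j$ as the unique solution of
$$V_i'(s)=\max_{a\in A_i(s)}Q_i(s,a),\qquad Q_i(s,a)=\sum_{s'}T(s,a,s')\big(R_i(s,a,s')+\gamma\bar V_i(s')\big),\tag{1}$$
where $\bar V_i$ equals $V_i'$ inside $S_j$ and $V_i$ outside.

LVI builds its restriction while solving Equation 1, taking the objectives of each block in order. The first objective may use all actions. If $i'$ directly follows $i$ in $o_j$, then for $s\in S_j$,
$$A_{i'}(s)=\{a\in A_i(s): Q_i(s,a')-Q_i(s,a)\le\eta_i(s)\text{ for all }a'\in A_i(s)\}.\tag{2}$$
Call the result $\sigma(V,\eta)$. The run of LVI is
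$$V^0=0,\qquad \sigma_t=\sigma(V^t,\eta),\qquad V^{t+1}=G_{\sigma_t}V^t.$$
This is the outer loop of Algorithm 1 of Wray et al., with exact arithmetic and exactly solved inner loops. Every $G_\sigma$ preserves the cube $X=\{V:\|V\|\le\bar R\}$.

We say that LVI *converges* if $V^t$ has a limit. In use, it is stopped once the *residual* $\|V^{t+1}-V^t\|$ is below a tolerance. A *gap* is one of the at most $N^2$ differences $Q_i(s,a')-Q_i(s,a)$, and its slack is $\eta_i(s)$.

**Definition 2.** An LMDP is **simple** if it has two objectives, two actions and two blocks, block $S_i$ ranks objective $i$ first, and every transition changes block.

All our lower bounds use simple LMDPs. In these, one sweep solves Equation 1 exactly, so the accuracy of the inner loops plays no role.

## 3 Theoretical Analysis

The analysis has three parts. We first show that LVI can run a general kind of program, which gives undecidability when the slack is known. We then write a program that needs no prior knowledge of the slack. Last, we prove that for a random slack no LMDP can do much more. We use the following facts throughout.

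**Proposition 1.** (a) For fixed $\sigma$, the map $G_\sigma$ is a $\gamma$-contraction and every gap is a $2$-Lipschitz function of $V$.

(b) If $\sigma(V,\eta)\ne\sigma(\tilde V,\tilde\eta)$, then some gap computed by LVI at $(V,\eta)$ is within $2\|V-\tilde V\|+\|\eta-\tilde\eta\|$ of its slack.

*Proof.* (a) Let $\Delta=\|G_\sigma V-G_\sigma\tilde V\|$. Equation 1 gives $\Delta\le\gamma\max(\Delta,\|V-\tilde V\|)$, so $\Delta\le\gamma\|V-\tilde V\|$. Each $Q$-value therefore changes by at most $\gamma\|V-\tilde V\|$.

(b) Take a block where the restrictions differ, and the first objective in its ordering for which they differ. The preceding objective has the same action sets throughout the block under both restrictions, so (a) applies to its gaps. One of its comparisons in Equation 2 has different outcomes in the two cases, which gives the claim. □

### Undecidability for a Known Slack

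**Definition 3.** A **threshold machine** with decay $\lambda$ and depth $D$ has bits $q$, real registers $x$, rational affine tests $g_1,\dots,g_J$, and a depth-$D$ circuit of NOR gates with unbounded fan-in. It starts from $q=0$ and $x=0$. One step with threshold $\eta$ proceeds as follows.

- The circuit reads $q$ and the outcomes $[g_r(x)>\eta]$. It outputs the new $q$, some switch bits $\theta$, and a bit *run*.
- Simultaneously, each register is replaced by a fixed sum of terms. Any number of terms have the form $\theta c$. At most four have the form $\theta c\,x_r$ with $|c|\le\lambda$. Each term has its own switch $\theta$ and rational constant $c$.

The machine halts when *run* is 0, and we require all outputs to be 0 in that step. A run is *admissible* if the registers stay in $[0,1]$. The *size* is the number of bits, registers, terms, tests and gates.

The bound $|c|\le\lambda$ reflects discounting: whatever a register stores fades at every step. In the next proof, representing signed numbers by differences and masking them with a maximum are ideas also used by Balaji et al. (2019). The threshold gate is where conditional preferences enter.

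**Proposition 2.** Fix a rational $\gamma\in(0,1)$ and an even $D$, and let $\Pi=D+4$. A threshold machine of depth $D$ and decay $\lambda\le\gamma^\Pi/16$ can be converted in polynomial time into a simple LMDP whose number of states is linear in the machine's size. For every $\delta\in[0,1]^2$ such that the run with threshold $(1-\gamma)\delta_1$ is admissible:

- if the machine runs for at least $t$ steps, the first $t$ residuals of LVI are at least 1;
- if the machine halts, LVI converges.

*Proof.* A *wire* is a pair $(s,s')$ of states in one block. It has *type* $i$ if $V^t_{3-i}(s)=V^t_{3-i}(s')$ for all $t$. Its *value* at iteration $t$ is then $V^t_i(s)-V^t_i(s')$.

**Gates.** Take type-$i$ wires in one block, with values $y_r$. Take rationals $c_r$ whose *weight* $\sum|c_r|$ is at most $\gamma$, and put $g=\sum c_ry_r$. Define distributions $\alpha$ and $\beta$ as follows. For each $r$, $\alpha$ puts mass $|c_r|/\gamma$ on the first state of wire $r$ if $c_r>0$, and on the second otherwise. The distribution $\beta$ puts this mass on the other state of the wire. Both put their remaining mass on one common state of the block. Then
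$$\gamma(\mathbb E_\alpha-\mathbb E_\beta)V_i=g,\qquad(\mathbb E_\alpha-\mathbb E_\beta)V_{3-i}=0.$$
A gate with input $g$ is a new wire $(s,s')$ in the other block. The table gives the transitions under its actions $a_1,a_2$.

| Gate | From $s$ | From $s'$ | Type | Next value |
|---|---|---|---|---|
| sum | $\alpha,\alpha$ | $\beta,\beta$ | $i$ | $g$ |
| rectifier | $\alpha,\beta$ | $\beta,\beta$ | $i$ | $\max(g,0)$ |
| threshold of height $M>0$ | $\alpha,\beta$ | $\alpha,\beta$ | $3-i$ | $M\,[g>\eta_i(s')]$ |

Sums and rectifiers have no rewards and may lie in either block. In both, all actions tie on objective $3-i$. Hence no action is pruned before objective $i$ is maximized, and later pruning has no effect. This gives the first two rows.

A threshold gate must lie in $S_i$. It has $R_i=0$ and $R_{3-i}=M$, except that $R_{3-i}=0$ for $a_1$ at $s'$. Its two states get equal values for objective $i$. For objective $3-i$, state $s$ always collects $M$. State $s'$ collects $M$ exactly when $a_2$ survives, that is, when $g\le\eta_i(s')$. This gives the third row.

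A *source* is a wire whose states move to one common state of the other block under both actions. Its only reward is $R_1=M$ at $s$. It has type 1 and value $M$ from iteration 1 on.

In any network of gates and sources, the stated types hold by induction from $V^0=0$. Every gate maps input 0 to value 0.

**Layers.** We arrange $\Pi$ layers in a cycle, with even layers in $S_2$ and odd layers in $S_1$. A wire carries a bit $b$ at *amplitude* $M$ if its value is $Mb$. A single pulse of activity will travel around the cycle. It is marked by a bit *one*, which also supplies all constants.

Choose $M\ge2/\gamma$ so that the coefficients of every test have absolute sum at most $\gamma M$. Then choose $M'$ large enough for the weight bounds below.

- **Layer 0** carries *one* and $q$ at amplitude $M$, and each register $x_r$ as the value $Mx_r$. These wires have type 1. Layers $1,\dots,\Pi-2$ copy the register wires with coefficient $\gamma$.
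- **Layer 1** has a threshold gate of height $2/\gamma$ for each test, with input $g_r(x)$. It has another for each bit $b$, with input $2b$.
- **Layer 2** passes each resulting bit $b$ through a threshold gate with input $2b$ and height $M'$. Local slacks lie in $[0,1)$, so a threshold gate with input $2b$ reproduces $b$. All wires have type 1 again.
- **Layers $3,\dots,D+2$** evaluate the circuit with rectifiers, using $\mathrm{NOR}(b_1,\dots,b_f)=\max(\textit{one}-\sum b_r,0)$. All coefficients, including those that copy bits forward, have absolute value $\gamma/(f_{\max}+1)$, where $f_{\max}$ is the largest fan-in. The bits in a layer thus share one amplitude, proportional to $M'$.
- **Layer $\Pi-1$** copies the bits. For each term $\theta c\,x_r$, it rectifies $\frac\gamma2\cdot\gamma^{\Pi-2}Mx_r-M(\textit{one}-\theta)$. This input has weight at most $\gamma$ for large $M'$. As $x_r\in[0,1]$, the result is $\theta\gamma^{\Pi-1}Mx_r/2$.
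- **Layer 0** forms the new registers with sum gates. The four register terms have weight at most $8\lambda/\gamma^{\Pi-1}\le\gamma/2$. The constant terms have weight at most $\gamma/2$ for large $M'$. The new bits are copied with weight at most $\gamma/2$, and *run* becomes *one*.

Since $D$ is fixed, $M$ and $M'$ are polynomial in the size of the machine and the magnitude of its constants. Every bit has amplitude at least 2.

To start the pulse, take a source $y$ in $S_1$ of value $4M/\gamma$. Take also a sum gate $y'$ in $S_1$ that copies, with coefficient $\gamma$, a source in $S_2$ of value $4M/\gamma^2$. The difference $y-y'$ is nonzero only at iteration 1. Add $\frac\gamma4(y-y')$ to the input of *one* in layer 0.

By induction, step $u\ge0$ of the machine occupies layer $r$ at iteration $2+u\Pi+r$, and all other layers are then zero. At iteration 1 a source changes from 0 to at least 2. At each later iteration, while the pulse lives, some copy of *one* does the same. In both cases the residual is at least 1.

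After the machine halts, all layers stay zero, so all gate inputs are constant. These inputs determine the restriction. From then on LVI iterates a single contraction $G_\sigma$ and converges. □

Every machine below has depth at most one absolute even constant $D$. We can therefore fix $D$ first and then choose $\lambda=2^{-\kappa}\le\gamma^{D+4}/16$.

**Proposition 3.** Fix any rational $\gamma\in(0,1)$ and rational $\delta\in[0,1]^2$. It is undecidable whether LVI converges on a given simple LMDP. It is also undecidable whether LVI stops, for any fixed tolerance in $(0,1)$.

*Proof.* Halting from zero counters is undecidable for two-counter machines (Minsky 1967). Represent a counter with value $\nu$ by two positive registers with $x=2^\nu y$. The first step loads $x=y=1$. Each later step multiplies both by $\lambda$, except that an increment multiplies $y$ by $\lambda/2$ and a decrement multiplies $x$ by $\lambda/2$.

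The threshold $\eta=(1-\gamma)\delta_1$ is a known rational. We may therefore use the test $\eta+x-y$, which succeeds exactly when $\nu>0$. The finite control is a lookup table and has constant depth. The run is admissible, so Proposition 2 applies. □

In particular, no decidable condition on the LMDP is both necessary and sufficient for convergence.

### Lower Bound for Every Slack

The last proof wrote $\eta$ into a test in order to detect the sign of a tiny number. If $\eta$ is unknown, the machine needs a register that is extremely close to $\eta$ at every step. Such a register fades, so it must be rebuilt continually from stored digits of $\eta$. Those digits fade too, and reading them requires the very register that they rebuild.

We break this circle with a hierarchy of memories. Each one stores enough digits of $\eta$ to read the next, which is twice as long. Put $\omega=2\kappa+5$.

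A *track of period $P$* reads one bit and writes one bit per step. The bit read should be the one written $P$ steps earlier. Divide time into revolutions of $P$ steps. Let $b_\tau$ be the bit written at step $\tau$ of the current revolution, and $b'_\tau$ the bit written at step $\tau$ of the previous one. We use a base-4 encoding, in the manner of Siegelmann and Sontag (1995). At the start of step $\tau$, five registers satisfy
$$\begin{gathered}u=\lambda^\tau4^{-\tau-1},\qquad \hat v=\lambda^\tau/4,\qquad v=\lambda^{P+\tau}4^{-\tau-1},\\ w=\lambda^\tau\sum_{r<\tau}b_r4^{-r-1},\qquad y=\lambda^{P+\tau}\sum_{\tau\le r<P}b'_r4^{-r-1}.\end{gathered}\tag{3}$$
If $b'_\tau$ is read correctly, these relations are preserved by the update
$$(u,\hat v,v,w,y)\leftarrow\begin{cases}\big(\lambda u/4,\ \lambda\hat v,\ \lambda v/4,\ \lambda(w+b_\tau u),\ \lambda(y-b'_\tau v)\big)&\tau<P-1,\\ \big(1/4,\ 1/4,\ \lambda\hat v,\ 0,\ \lambda(w+b_\tau u)\big)&\tau=P-1.\end{cases}$$
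A track that is *off* takes both bits to be 0 and ignores its test. Starting from zero registers, it satisfies Equation 3 after two revolutions.

**Proposition 4.** If Equation 3 holds and $|z-\eta|\le2^{-\omega P}$, then $b'_\tau=[z+y-v/2>\eta]$.

*Proof.* If $b'_\tau=1$, then $y\ge v$. Otherwise $y\le v/3$. In both cases $y-v/2$ has the correct sign, and its absolute value is at least $v/6>2^{-(2\kappa+2)P-3}\ge2^{-\omega P}$. □

We now build the reference value $z$. Fix $h\ge2$, and put $B=2^{2\omega}$ and $L_j=2^{j+1}-2$.

**Levels.** Level $j\in\{1,\dots,h\}$ has $6\omega$ tracks of period $2^j$. They store two integers, least significant digit first. The integer $I_j$ has $2^j$ digits in base $B$, and $I_j'$ has $2^j$ digits in base $B^2$. We always keep $I'_j\equiv I_j\pmod{B^{2^j}}$, so the first half of $I_j'$ spells out $I_j$ at double speed. Level 1 has constant size. We keep its contents in the bits $q$, where no test is needed to read them.

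Each level also has a slow register $x_j$ and a fast register $x'_j$. Set $z_h=0$. At times $t$ divisible by $2^{j-1}$, let $z_{j-1}$ denote $x_j$ if $2^j$ divides $t$, and $x_j'$ otherwise. Let $c$ and $c'$ be the digits of $I_j$ and $I_j'$ read at step $t$. The update is
$$(x_j,x_j')\leftarrow\begin{cases}\big((c+z_j)/B,\ (c'+z_j)/B^2\big)&\text{if }2^j\text{ divides }t,\\ \big((c+x_j)/B,\ (c'+x_j')/B^2\big)&\text{otherwise.}\end{cases}$$
These registers stay in $[0,1)$ whatever digits are read. Each update has at most three register terms, with coefficients at most $\lambda$.

Both registers prepend the digits of $I_j$ to $z_j$. The fast one finishes halfway through the revolution, and the slow one finishes at its end. Hence, for every positive multiple $t$ of $2^{j-1}$,
$$z_{j-1}(t)=\big(I_j+z_j(t')\big)B^{-2^j}.\tag{4}$$
Here $t'$ is the largest multiple of $2^j$ below $t$, and $I_j$ is the integer being read in the revolution that starts at $t'$. Each level thus delivers twice as often as it receives, and $z_0$ is available at every step.

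Tracks are read by the test of Proposition 4 with $z=z_0$. Formally, each test has one version for $x_1$ and one for $x_1'$, and the circuit selects between them by the parity of $t$.

**Calibration.** Divide time into rounds of $2^{h+2}$ steps. All tracks are off in the first round, and phases $1,\dots,h$ follow. Level $j$ is switched on, permanently, at the start of phase $j$. Each round of that phase does two things.

1. In the first revolution of level $j$, subtract 1 from both $I_j$ and $I'_j$, with wraparound. This needs one borrow bit for each.
2. In the last step of the round, test whether $z_0>\eta$. If not, end the phase.

At all other times, tracks rewrite what they read.

**Proposition 5.** For every $\eta\in[0,1)$, this run is admissible, all reads are correct, and phase $h$ ends. At every later step, $|z_0-\eta|\le2^{-\omega2^h}$.

*Proof.* Let $Z_j$ be $\eta$ rounded down to a multiple of $B^{-L_j}$. Then $Z_0=0$ and $Z_j=Z_{j-1}+E_jB^{-L_j}$ for an integer $0\le E_j<B^{2^j}$. We show by induction on the step $t$ that all reads are correct and that each completed phase $j$ leaves $I_j=E_j$. Admissibility then follows from Equation 3.

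After the first round, iterating Equation 4 gives
$$z_0(t)=\sum_{i\le j}I_iB^{-L_i}+z_j(t_j)B^{-L_j}\tag{5}$$
for some $t_j\in[t-L_j,t)$. This uses only digits read before step $t$, in revolutions that start no earlier than $t-L_j$. A subtraction is complete within the first $2^h$ steps of its round, and $L_j<2^{h+1}$. Hence, by the last step of that round, Equation 5 involves the updated integer.

Consider a read at level $i\ge2$. Phases $1,\dots,i-1$ have ended, so Equation 5 with $j=i-1$ puts $z_0(t)$ in $[Z_{i-1},Z_{i-1}+B^{-L_{i-1}})$. This interval also contains $\eta$. Therefore
$$|z_0(t)-\eta|<2^{-2\omega(2^i-2)}\le2^{-\omega2^i},$$
and the read is correct by Proposition 4. The case $i=h$ also gives the last claim.

Now consider the last step of a round in phase $j$. Higher levels have never been on, so $z_j=0$ and $z_0=Z_{j-1}+I_jB^{-L_j}$. In successive rounds, $I_j$ takes the values $B^{2^j}-1,B^{2^j}-2,\dots$. The first value with $z_0\le\eta$ is $E_j$, and the phase ends there. □

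**Proposition 6.** Fix a rational $\gamma\in(0,1)$.

(a) For every language in EXPSPACE, there is a polynomial-time map from words to simple LMDPs with the following property for **every** $\delta\in[0,1]^2$. If the word is in the language, LVI converges. Otherwise all its residuals are at least 1.

(b) For every $h$ there is a simple LMDP with $O(h)$ states, and with rewards and input length polynomial in $h$, with the following property for **every** $\delta\in[0,1]^2$. LVI converges, but its first $2^{2^h}$ residuals are at least 1.

*Proof.* (a) Take a one-tape Turing machine that uses exponential space and halts exactly on the words of the language. Choose $h$ polynomial in the length of the word, and at least that length, so that the head and the input stay in cells $1,\dots,P-1$, where $P=2^h$.

Write a configuration as a row of cells $0,\dots,P$, with the control state attached to the scanned cell. Each cell of the next row is a fixed function $\Phi$ of the three cells above it. The two end cells remain blank.

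Add a constant number of tracks of period $P$, enough to hold one cell per step, with the blank coded by zeros. Switch them on after phase $h$. By Propositions 4 and 5, they are always read correctly.

Let $c_t$ be the cell written $t$ steps after they are switched on, with $c_t$ blank for $t<0$. The machine first writes the initial row up to its last nonblank cell. After that it writes
$$c_t=\Phi(c_{t-P-2},c_{t-P-1},c_{t-P}),$$
keeping the two previously read cells in $q$. Since the end cells are blank, consecutive groups of $P+1$ symbols are consecutive configurations. The threshold machine halts when it reads a halting state.

Its circuit consists of a binary clock with $h+2$ bits, equality tests on the clock, one-hot counters for the phase and the input position, and lookup tables on boundedly many bits. These use $O(h)$ gates. The sizes of the tables depend on $\kappa$ and the Turing machine, but with unbounded fan-in their depth does not. The total depth is therefore an absolute constant. Since $(1-\gamma)\delta_1\in[0,1)$, Proposition 2 applies for every $\delta$.

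(b) Use a Turing machine that, on input $1^h$, halts after at least $2^{2^h}$ steps in space $2^{O(h)}$. A binary counter does this. The construction in (a) then needs $O(h)$ levels. □

This construction uses the fact that many states share one slack. If the discount is part of the input, that can be avoided.

**Proposition 7.** If the reduction may choose $\gamma$, with $1/(1-\gamma)$ polynomially bounded, then Proposition 6(a) holds for every state-dependent slack.

*Proof.* In Proposition 2, the exact slack matters only at the threshold gates that evaluate tests. We let one gate evaluate all $J$ tests in turn.

Take the machine of Proposition 6 with $\lambda=1/64$. Insert $2J+2$ copying layers after layer 0. Number them $1',\dots,(2J+2)'$, and let $0'$ denote layer 0. The cycle now has $\Pi=D+2J+6$ layers. Put $\gamma=1-1/\Pi$, so that $\gamma^\Pi\ge1/4$ and $\lambda\le\gamma^\Pi/16$.

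Add one threshold gate in $S_1$. Its input is the sum, over $r$, of test $g_r$ applied to the suitably rescaled wires of layer $(2r-2)'$. Only the layer that holds the pulse contributes. Pass the output through a threshold gate in $S_2$, as in layer 2. The resulting bit $e$ is the outcome of test $r$ when the pulse is in layer $(2r)'$.

In layer $(2r+1)'$, rectify a multiple of $e+\textit{one}-1$. Here *one* comes from layer $(2r)'$ and the constant comes from a source. This wire carries the outcome of test $r$ when the pulse is in its layer, and is zero otherwise. Copy it forward, and treat it in layer 1 like a bit of $q$.

The new layers reduce amplitudes by only a constant factor, so a polynomially larger $M$ meets all the weight bounds. The proof of Proposition 2 now applies. The machine's threshold is the local slack at one state of the new gate in $S_1$. □

### Upper Bound for a Random Slack

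The results of this part hold for all LMDPs and allow state-dependent slack. The main step shows that a gap cannot be very close to its slack too often, unless the slack is unusually close to a rational number.

Call an iteration *$\varepsilon$-critical* if some gap is within $\varepsilon$ of its slack. Call $\eta$ *$(\varepsilon,U)$-regular* if $\operatorname{dist}(\mu\eta_i(s),\mathbb Z)>\varepsilon U^2$ for all $i$, all $s$, and all integers $1\le\mu\le U$.

**Proposition 8.** There are integers $W\le H^{O(d)}$ and $U\le2^{H^{O(d)}}$ such that the following holds for all $\varepsilon>0$. In any run with $(\varepsilon,U)$-regular slack, from any initial vector, every $W$ consecutive iterations include at most $(1-\gamma)W/(2N)$ that are $\varepsilon$-critical.

*Proof.* At each iteration, fix maximizing actions in Equation 1. This expresses $V^{t+1}$ and the gaps as affine functions of $V^t$. Proposition 1(a), applied to singleton action sets, shows that these functions are $\gamma$-Lipschitz and $2$-Lipschitz respectively. By Cramer's rule, their coefficients at one iteration have a common denominator of at most $2^b$, for an integer $2\le b\le N^{O(1)}$. Put
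$$K=\Big\lceil\frac{3db}{1-\gamma}\Big\rceil,\quad F=\Big\lceil\frac{2N^3(d+1)(K+1)}{1-\gamma}\Big\rceil,\quad W=F^{d+1},\quad U=2^{b(d+1)(W+1)}.$$
A *chain of length $r$* is a sequence of times $t_0<\dots<t_r$ whose offsets $\tau_i=t_i-t_0$ satisfy $\tau_{i+1}\ge K(\tau_i+1)$. Fix a window of $W$ iterations and one gap, with slack $\eta^*$. Let $E$ be the set of times in the window at which this gap is within $\varepsilon$ of $\eta^*$.

**The set $E$ has no chain of length $d+1$.** Suppose it has one. Composing the affine functions, the gap at time $t_i$ equals $f_i\cdot V^{t_0}+c_i$, where $\|f_i\|_1\le2\gamma^{\tau_i}$. The vector $f_i$ and the number $c_i$ have a common denominator $D_i\le2^{b(\tau_i+1)}$. The integer vectors $v_i=D_i(f_i,1)\in\mathbb Z^{d+1}$ are nonzero and have Euclidean length at most $2^{b(\tau_i+2)}$.

There are $d+2$ of these vectors. So for some $i\le d$, the vectors $v_0,\dots,v_i$ are independent and their span contains $v_{i+1}$. Let $e=(0,\dots,0,1)$. The span contains $(f_{i+1},1)$, so its Euclidean distance from $e$ is at most
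$$2\gamma^{\tau_{i+1}}\le2\cdot2^{-3db(\tau_i+1)}<2^{-db(\tau_i+2)}.\tag{6}$$
Here we used $\gamma\le2^{-(1-\gamma)}$.

Suppose $e$ is outside the span. Then $i+1\le d$, and the distance equals $\operatorname{vol}(v_0,\dots,v_i,e)/\operatorname{vol}(v_0,\dots,v_i)$. The numerator is the square root of a positive integer, and the denominator is at most $2^{db(\tau_i+2)}$. This contradicts Equation 6, so $e$ lies in the span.

Cramer's rule and Hadamard's inequality now give integers $1\le\mu\le U$ and $|\mu_r|\le U$ with $\mu e=\sum_{r\le i}\mu_rv_r$. In other words,
$$\sum_r\mu_rD_rf_r=0,\qquad\sum_r\mu_rD_r=\mu.$$
The same combination of the gaps equals the integer $\sum_r\mu_rD_rc_r$. Each of these gaps is within $\varepsilon$ of $\eta^*$, so
$$\operatorname{dist}(\mu\eta^*,\mathbb Z)\le\varepsilon(d+1)U2^{bW}\le\varepsilon U^2.$$
This contradicts regularity.

**Sets without long chains are sparse.** We claim that a subset of a window of length $F^r$ with no chain of length $r$ has at most $r(K+1)F^{r-1}$ elements. For $r=0$ the set is empty.

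For $r\ge1$, cut the window into $F$ equal parts. The part containing the last element and the $K$ parts before it hold at most $(K+1)F^{r-1}$ elements. No earlier part contains a chain of length $r-1$, since the last element would extend it. By induction, the earlier parts together hold at most $(r-1)(K+1)F^{r-1}$ elements. This proves the claim.

Thus $|E|\le(d+1)(K+1)W/F$. Summing over at most $N^2$ gaps completes the proof. □

A random slack is *$\phi$-spread*, for $\phi\ge1$, if each coordinate $\delta_i(s)$ has a density bounded by $\phi$ on $[0,1]$. We assume no independence, so the shared slack of Definition 1 is included.

The next proof counts sequences of restrictions and then takes a union bound, following the covering argument of Gaivão and Pires (2024). Proposition 8 supplies the count.

**Proposition 9.** Let the slack be $\phi$-spread and let $0<p\le1/2$. There is an explicit $L\le H^{O(d)}\log(\phi/p)$ such that, with probability at least $1-p$, every gap at every iteration of LVI differs from its slack by more than $2^{-L}$.

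*Proof.* Each local slack has density at most $\psi=\phi/(1-\gamma)$. Put $\varepsilon=p/(4d\psi U^3)$. For each $\mu$, the set of $y\in[0,1]$ with $\operatorname{dist}(\mu y,\mathbb Z)\le\varepsilon U^2$ has measure at most $2\varepsilon U^2$. Hence $\eta$ is $(\varepsilon,U)$-regular with probability at least $1-p/2$.

Let $L$ be a multiple of $W$. Let $\mathcal W$ be the set of words $(\sigma_0,\dots,\sigma_{L-1})$ produced by runs that start in $X$ and have regular slack. Cover the pairs $(V,\eta)\in X\times[0,1]^d$ by $C=\lceil6\bar R/\varepsilon\rceil^{2d}$ cubes of side $\varepsilon/3$. Arrange the words arising from one cube in a prefix tree.

If two runs from this cube share their first $t$ restrictions, their vectors $V^t$ are within $\varepsilon/3$. If their next restrictions differ, then iteration $t$ is $\varepsilon$-critical for both, by Proposition 1(b). By Proposition 8, each path in the tree therefore has at most $(1-\gamma)L/(2N)$ branching nodes. A node has at most $2^{knm}\le2^N$ children, so
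$$|\mathcal W|\le C\,2^{(1-\gamma)L/2}.$$

Apply the maps $G_\sigma$ of each word in $\mathcal W$ to the zero vector, and let $Y$ be the set of all gap values met along the way. The set $Y$ does not depend on the random slack, and $|Y|\le N^2L|\mathcal W|$.

Consider the actual run, with regular slack. Its gaps at iterations $t<L$ belong to $Y$. For $t\ge L$, the word $(\sigma_{t-L+1},\dots,\sigma_t)$ belongs to $\mathcal W$. By Proposition 1(a), each gap at iteration $t$ is then within
$$2\bar R\gamma^{L-1}\le\rho:=4\bar R\,2^{-(1-\gamma)L}$$
of $Y$. The probability that some local slack is within $2\rho$ of $Y$ is at most
$$4d\psi\rho|Y|\le16\,d\psi\bar RN^2LC\,2^{-(1-\gamma)L/2}.$$
Since $\log C\le H^{O(d)}\log(\phi/p)$, this is at most $p/2$ for an $L$ of the stated size. Outside the two bad events, every gap differs from its slack by more than $\rho\ge2^{-L}$. □

**Proposition 10.** Under the same hypotheses, there is an explicit
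$$t^*\le(\phi/p)^{H^{O(kn)}}$$
such that, with probability at least $1-p$, one of the following holds.

1. The restriction is constant from iteration $t^*$ on, and LVI converges with $\|V^{t^*+r}-V^\infty\|\le2\bar R\gamma^r$.
2. Every residual exceeds $1/t^*$, and LVI does not converge.

*Proof.* Assume the event of Proposition 9 and put $\xi=2^{-L}$. Suppose $\|V^t-V^{t'}\|\le\xi/2$. By Proposition 1, $\sigma_t=\sigma_{t'}$, and the next two vectors are closer still. Hence $\sigma_{t+r}=\sigma_{t'+r}$ for all $r\ge0$.

Cover $X$ by $t^*=\lceil4\bar R/\xi\rceil^d$ cubes of side $\xi/2$. Two of $V^0,\dots,V^{t^*}$ lie in the same cube, so the restrictions are periodic from iteration $t^*$ on.

If some residual is at most $\xi/2$, the first paragraph with $t'=t+1$ shows that the restrictions are eventually constant. Being periodic from $t^*$ on, they are constant from $t^*$ on, which gives case 1. Otherwise every residual exceeds $\xi/2\ge1/t^*$, which gives case 2. □

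For fixed $\gamma$, $k$, $\phi$ and $p$, and $N$ polynomial in $n$, this bound is $2^{2^{O(n\log n)}}$. Proposition 6(b) matches it up to the logarithm in the top exponent.

**Proposition 11.** Let $\delta$ be uniform on $[0,1]^k$. Given an LMDP, it is EXPSPACE-complete to distinguish whether LVI converges with probability at least $2/3$ or at most $1/3$. Hardness holds for simple LMDPs and every fixed rational discount in $(0,1)$. The problem is also EXPSPACE-complete for independent uniform state-dependent slacks, when the discount is part of the input.

*Proof.* Hardness follows from Propositions 6(a) and 7, whose instances converge with probability 1 or 0.

For membership, take $\phi=1$ and $p=1/8$, with $\xi$ and $t^*$ as above. Put $t_1=t^*+\lceil\log(16\bar R/\xi)/(1-\gamma)\rceil$. On the event of Proposition 9, the residual at iteration $t_1$ is at most $\xi/8$ if LVI converges, and it exceeds $\xi/2$ otherwise.

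Let $\zeta$ be the largest power of two not exceeding $(1-\gamma)\xi/16$. Enumerate all slacks whose coordinates are multiples of $\zeta$ in $[0,1)$. For each, simulate LVI through iteration $t_1$, rounding every new vector to multiples of $\zeta$. Accept that slack if the last residual is at most $\xi/4$.

All numbers and counters have exponentially many bits. Equation 1 can be solved by enumerating action choices and solving linear systems. The procedure therefore uses exponential space.

Take any slack in the event of Proposition 9, and round it down to the grid. By induction using Proposition 1, the simulation chooses the same restrictions as the true run and stays within $\zeta/(1-\gamma)\le\xi/16$ of it. Its last residual is within $\xi/8$ of the true one, so its verdict is correct. The fraction of accepted grid points is thus within $1/8$ of the probability of convergence. Comparing this fraction with $1/2$ solves the problem. □

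## 4 Conclusion

With two orderings of two objectives, LVI can carry out arbitrary computation. Drawing the slack at random removes the undecidability, but leaves the full power of exponential space. The slack stays the same during a run, so an LMDP can make LVI measure it and compensate for it. Proposition 5 recovers exponentially many digits in this way. Proposition 9 shows that, with high probability, no comparison ever depends on more than exponentially many.

These are worst-case results for exact arithmetic, and we report no experiments. They do not suggest that LVI is slow on typical planning models. The upper bound concerns convergence, and a divergent run may still be stopped early by a loose tolerance.

Three questions remain open. We do not know whether the logarithm in the top exponent is needed, or whether Proposition 7 holds at a fixed discount. We also do not know whether perturbing the rewards and transitions, as well as the slack, brings the problem down to polynomial space.
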